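\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mB}{{\bm B}}
\newcommand{\mC}{{\bm C}}
\newcommand{\mD}{{\bm D}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mL}{{\bm L}}
\newcommand{\mV}{{\bm V}}
\newcommand{\vx}{{\bm x}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\rprint}{\rho_{\mathrm{print}}}

\title{A Short Proof of the Streaming MAP Guarantee for\\
Nonsymmetric Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

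\begin{document}
\maketitle

\begin{abstract}
We give a proof, a few lines long, of the approximation guarantee of
\citet{reddy2021} for streaming MAP inference in Nonsymmetric Determinantal
Point Processes (NDPPs). It needs neither weak submodularity nor a random
arrival order: under their hypothesis, \emph{every} subset of the right size
attains the strictly better factor $\log\smin/\log\smax$. Their theorem has a
misprinted exponent and is false as printed, so the statement we prove is the
one their argument derives. We also show that our factor is the best one, as a
function of $\smin$ and $\smax$, that holds for their algorithm.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A Determinantal Point Process (DPP) draws a subset $S$ of $n$ items with
probability proportional to the principal minor $\det(\mL_S)$ of a kernel
$\mL$. Symmetric kernels are a standard model of diversity
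\citep{kulesza2012}, and nonsymmetric ones can also describe items that tend
to occur together \citep{gartrell2019}. Maximum a posteriori (MAP) inference
asks for a set of $k$ items with the largest minor, whose value we call $\opt$.

\citet{reddy2021} proposed a one-pass algorithm for this problem, Streaming
Partition Greedy. Their main theorem (Theorem~2 there) concerns its output $S$
on a randomly ordered stream. Let $\smin$ and $\smax$ be the extreme singular
values over all principal submatrices of order at most $2k$, assume $\smin>1$,
and put
\begin{equation}\label{eq:parameters}
a=\log\smin,\qquad b=\log\smax,\qquad c=1-\frac1e,\qquad
\gamma=\frac{a}{2b-a}.
\end{equation}
Their argument derives the guarantee
\begin{equation}\label{eq:target}
\E[\log\det(\mL_S)]\ \ge\ \rho\,\log\opt,
\qquad\text{where}\quad
\rho=1-e^{-c\gamma}=1-\smin^{-c/(2b-a)}.
\end{equation}
When $\gamma$ is substituted in the last line of their proof, the quotient in
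the exponent turns into a product. Their theorem is therefore printed with
$\rprint=1-\smin^{-c\,(2b-a)}$ in place of $\rho$.

Our contributions are the following.

\medskip\noindent\textbf{A Short Proof:}
A minor of order $k$ is a product of $k$ singular values, so all feasible sets
have log-determinant between $ka$ and $kb$. Any one of them thus attains the
factor $a/b$, and $a/b$ exceeds $\rho$ (Theorem~\ref{thm:main}). This is the
entire proof of \eqref{eq:target}, and it holds for every arrival order.

\medskip\noindent\textbf{Tightness:}
Two examples, which the proof does not depend on, confirm that no strength has
been lost. The first shows that $\rprint$ fails on a kernel with four items.
The second shows that no factor above $a/b$ is valid for the algorithm,
whatever the values of $\smin$ and $\smax$ (Theorem~\ref{thm:tight}). So our
proof also gives the printed inequality at every pair $(\smin,\smax)$ where it
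is a correct guarantee.

\begin{table}[h]
\caption{Approximation factors for $\log\opt$ when $\smin>1$, in increasing
order.}
\label{tab:summary}
\vspace{1mm}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Analysis} & \textbf{Applies to} & \textbf{Type} & \textbf{Factor}\\
\midrule
\citet{reddy2021} & Streaming Partition Greedy & expected, random order
  & $1-e^{-c\gamma}$\\
\citet{gartrell2021} & offline greedy & deterministic
  & $4(1-e^{-1/4})\,\gamma$\\
Theorem~\ref{thm:main} & every set of size $k$ & deterministic & $a/b$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related-work}

The parameters $\smin,\smax$ and the hypothesis $\smin>1$ come from
\citet{gartrell2021}. They bounded the marginal gains of $\log\det$ by singular
values, deduced that its submodularity ratio is at least $\gamma$, and analyzed
offline greedy through a theorem of \citet{bian2017}. \citet{reddy2021}
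combined that ratio with the sampling argument of \citet{mirzasoleiman2015}.
They estimate the chance that a block of the stream holds an unselected optimal
item, convert this into an expected gain per block, and solve the resulting
recurrence. We know of no other proof of \eqref{eq:target}, and ours uses none
of these steps. Their inference results also have a conference version
\citep{reddy2022}; our comments on the statement and its proof refer only to
the arXiv text.

Bounding minors by the spectrum is classical. For symmetric kernels,
\citet{ko1995} bounded $\opt$ by the product of the top $k$ eigenvalues, and
\citet{xu2026} recently used their bound to certify arbitrary candidate sets.
What we add is the observation that the crudest bound of this kind already
implies \eqref{eq:target} and is tight for the algorithm. Our tight instance
adapts the $2\times2$ block kernels with which \citet{anari2021} showed that
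offline greedy can miss complementary pairs.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Notation.}
Matrices and vectors are set in bold, $[n]=\{1,\dots,n\}$, and logarithms are
natural. For $R\subseteq[n]$, we write $\mL_R$ for the principal submatrix of
$\mL$ on $R$ and $\mV_R$ for the columns of $\mV$ indexed by $R$. The empty
matrix has determinant $1$.

\medskip
An NDPP kernel has the form $\mL=\mV^\top\mV+\mB^\top\mC\mB$, with
$\mV,\mB\in\R^{d\times n}$ and $\mC=-\mC^\top\in\R^{d\times d}$. Its principal
minors are nonnegative, as they must be to define probabilities. To recall why,
note that $\vx^\top\mL_R\vx=\|\mV_R\vx\|^2\ge0$ for real $\vx$. So the real
eigenvalues of $\mL_R$ are nonnegative, while the others come in conjugate
pairs.

Given $1\le k\le n$, let $\smin$ and $\smax$ be the least and greatest singular
values of the matrices $\mL_R$ with $1\le|R|\le2k$. We use $a,b,c,\gamma,\rho$
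as in \eqref{eq:parameters} and \eqref{eq:target}. When $\smin>1$ we have
$0<a\le b$.

\section{Streaming MAP Inference}\label{sec:streaming}

This section recalls the problem and the algorithm, and then states the
guarantee and its converse.

\subsection{Streaming MAP Inference Problem}

The matrix $\mC$ is known in advance. The items arrive one at a time, each
revealing its columns of $\mV$ and $\mB$. After one pass, the algorithm must
return a set of $k$ items, which is compared with
\[
\opt=\max_{R\subseteq[n],\ |R|=k}\det(\mL_R).
\]
In a random-order stream, all $n!$ arrival orders are equally likely.

\subsection{Streaming Partition Greedy}

\begin{algorithm}[h]
\caption{Streaming Partition Greedy \citep{reddy2021}}
\label{alg:partition}
\begin{algorithmic}[1]
\State \textbf{Input:} A stream cut into consecutive blocks
  $\mathcal P_1,\dots,\mathcal P_k$ of $n/k$ items each
\State $S_0\gets\emptyset$
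\For{$i=1,\dots,k$}
\State $s_i\gets$ the earliest $t\in\mathcal P_i$ that maximizes
  $\det(\mL_{S_{i-1}\cup\{t\}})$
\State $S_i\gets S_{i-1}\cup\{s_i\}$
\EndFor
\State \textbf{return} $S_k$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Outline of Algorithm~\ref{alg:partition}:}
While a block goes by, the algorithm remembers its best item so far, and it
commits to that item when the block ends. Our guarantee uses only the fact
that the output has $k$ items.\footnote{The original pseudocode starts each
block with an empty candidate, so an item must also beat $S_{i-1}$ itself.
When $\smin>1$ this changes nothing. For $T=S_{i-1}\cup\{t\}$, Cramer's rule
gives $\det(\mL_{S_{i-1}})/\det(\mL_T)=(\mL_T^{-1})_{tt}\le1/\smin<1$. This
monotonicity was observed by \citet{gartrell2021}.}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
If $\smin>1$, then every $S\subseteq[n]$ with $|S|=k$ satisfies
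\[
\log\det(\mL_S)\ \ge\ \frac{\log\smin}{\log\smax}\,\log\opt
\ >\ \rho\,\log\opt.
\]
In particular, the output of Algorithm~\ref{alg:partition} satisfies these
inequalities for every arrival order, and hence in expectation for a
random-order stream.
\end{restatable}

The proofs of this theorem and the next are in Appendix~\ref{app:details}.
Since $\gamma\le a/b$, Theorem~\ref{thm:main} implies every guarantee whose
factor is at most $\gamma$. One such factor is $1-(1-c\gamma/k)^k\le c\gamma$,
the slightly sharper bound that \citet{reddy2021} reach just before
\eqref{eq:target}. Another is the factor $4(1-e^{-1/4})\gamma$ for offline
greedy in \citet[Theorem~2]{gartrell2021}.

\subsection{Tightness}\label{sec:tightness}

We first check that the printed exponent cannot be kept. Take $n=4$, $k=2$ and
$\mL=\operatorname{diag}(e^3,e^3,e^2,e^2)$, so that $a=2$, $b=3$ and
$\log\opt=6$. Items $1$ and $2$ share a block with probability $1/3$, and the
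output then has log-determinant $5$. Otherwise both are selected. Hence
\[
\frac{\E[\log\det(\mL_S)]}{\log\opt}
=\frac{\frac13\cdot5+\frac23\cdot6}{6}
=\frac{17}{18}
<1-e^{-4}<1-e^{-8c}=\rprint.
\]
More generally, no way of correcting the statement can improve on $a/b$.

\begin{restatable}{theorem}{tightthm}\label{thm:tight}
Let $1<m\le M$, let $k$ be even, and let $n$ be a multiple of $k$. There is an
NDPP kernel on $n$ items with $\smin=m$ and $\smax=M$ for which the output $S$
of Algorithm~\ref{alg:partition} on a random-order stream satisfies
\[
\E[\log\det(\mL_S)]\ \le\
\left(\frac{\log m}{\log M}+\frac{k^2}{n}\right)\log\opt.
\]
Consequently, a number $r$ satisfies $\E[\log\det(\mL_S)]\ge r\log\opt$ on all
instances (of all sizes) with $\smin=m$ and $\smax=M$ if and only if
$r\le\log m/\log M$.
\end{restatable}

\section{Conclusion}\label{sec:conclusion}

The guarantee for Streaming Partition Greedy follows from writing a determinant
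as a product of singular values, and the resulting factor is the best that
$\smin$ and $\smax$ alone can provide. This does not conflict with the
algorithm doing much better than an arbitrary set on particular data. A theorem
that explains such an advantage would need further information, such as a bound
on the dimension $d$ or on the skew-symmetric part of the kernel.

\appendix
\section{Streaming MAP Inference Details}\label{app:details}

\mainthm*

\begin{proof}
Let $|R|=k$. Being nonnegative, $\det(\mL_R)$ is the product of the $k$
singular values of $\mL_R$, so $ka\le\log\det(\mL_R)\le kb$. Thus
$0<\log\opt\le kb$, and
\[
\log\det(\mL_S)\ \ge\ ka\ \ge\ \frac ab\,\log\opt.
\]
Finally, $1-e^{-x}\le x$, $c<1$ and $0<a\le b$ give
\[
\rho=1-e^{-c\gamma}\ \le\ c\gamma\ <\ \gamma=\frac{a}{2b-a}\ \le\ \frac ab.
\qedhere
\]
\end{proof}

\tightthm*

\begin{proof}
Put $x=\sqrt{M^2-m^2}$ and
\[
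\mD=\begin{bmatrix}m&x\\-x&m\end{bmatrix},
\qquad
\mL=\operatorname{diag}\bigl(\underbrace{\mD,\dots,\mD}_{k/2},\,
m\mI_{n-k}\bigr).
\]
This is an NDPP kernel, with $d=n$, $\mV=\sqrt m\,\mI_n$, $\mB=\mI_n$ and
$\mC=\mL-m\mI_n$. Each principal submatrix is a direct sum of copies of $[m]$
and of $\mD$, and $\mD^\top\mD=M^2\mI_2$. Hence $\smin=m$, $\smax=M$ and
$\opt=\det(\mL_{[k]})=M^k$.

Suppose that the first item of every block $\mathcal P_i$ lies outside $[k]$.
If $S_{i-1}$ is disjoint from $[k]$, then $\mL_{S_{i-1}\cup\{t\}}=m\mI_i$ for
all $t\in\mathcal P_i$. The algorithm then keeps the first item of
$\mathcal P_i$, so $S_i$ is disjoint from $[k]$ too. By induction,
$\det(\mL_S)=m^k$.

Each block begins with an item of $[k]$ with probability $k/n$, so the
supposition fails with probability at most $k^2/n$. Since always
$\det(\mL_S)\le\opt$, we obtain
\[
\E[\log\det(\mL_S)]\ \le\ k\log m+\frac{k^2}{n}\log\opt
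=\left(\frac{\log m}{\log M}+\frac{k^2}{n}\right)\log\opt.
\]
In the last assertion, necessity follows by taking $k=2$ and letting
$n\to\infty$, and sufficiency is Theorem~\ref{thm:main}.
\end{proof}

\end{document}
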